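# A Sharp Ensemble-Size Threshold for the Mean Partition with Many Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for the mean partition of a cluster ensemble do not say how large the ensemble has to be. We determine this size, up to a factor $1+o(1)$, in the noise-and-permutation model of Topchy, Law, Jain and Fred. The true partition of $n$ objects into $k$ clusters is uniformly random, with $k\to\infty$ and $k\le n^{1/2-\kappa}$ for a fixed $\kappa>0$. The accuracy of the ensemble members is known and bounded away from one, and it may be arbitrarily close to chance. Above an explicit threshold, the mean partition under a likelihood dissimilarity equals the true partition with probability tending to one. Below it, every consensus function fails with probability tending to one. The threshold is the larger of two terms, one due to single misplaced objects and one due to the number of partitions. The second can exceed the first by an unbounded factor. The results are statistical, and no efficient algorithm is claimed.

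## 1 Introduction

A consensus function combines several partitions of a data set into one. Topchy, Law, Jain and Fred [14] justified this practice in two ways. They analyzed voting in a model where each partition is a noisy, randomly relabeled copy of the truth. They also proved that, on a fixed data set, the error probability of the mean partition decreases exponentially with the ensemble size [14, Theorem 3.1]. That theorem assumes that the truth is the population mean, and the resulting rate is set by the hardest single competitor. It does not identify the ensemble size at which recovery begins.

Jain extended consistency to soft partitions [9] and proved a jury theorem for concentrated ensembles [10]. The closest result in the noise model is due to Zhou, Dudeja and Amini [16]. They show that the misclassification exponent of supervised voting, in which the relabelings are known, is attainable when the signal is strong enough. With many clusters and weak members, however, a member cannot be reliably aligned even with the true partition.

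Related questions have been studied for Gaussian mixtures. Sharp exact recovery thresholds are known for two components [12] and for up to logarithmically many [4]. For many components, Banks et al. [2] locate the detection threshold within a constant factor, and Romanov et al. [13] relate learning to channel capacity. Wang and Hu [15] obtain local and global thresholds for matching several Gaussian views. For a weak common signal, the local threshold decides exact recovery in their problem.

We find the sharp threshold in the model of [14], for a uniformly random true partition, $k\to\infty$, $k\le n^{1/2-\kappa}$, and any known accuracy $p>1/k$ bounded away from one. It is
$$N^*=\max\Big\{\frac{N_v}{g(\lambda)},\ \frac{n\log k}{k\,G(\lambda)}\Big\},\qquad \lambda=n\Big(\frac{kp-1}{k-1}\Big)^2 .$$
Here $N_v$ is the threshold of supervised voting, and $g,G$ are explicit Gaussian integrals. Within this model, the result needs no assumption about the population mean, and its converse covers all consensus functions. The second term shows that the truth can be more likely than all its one-object modifications long before it can be found.

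Several techniques are borrowed. The supervised bound is Gallager's [6]. Locating failure at single objects is standard in block models [1]. The relation between $g$ and $G$ parallels the identity of [7], and the second moment in Lemma 3.4 is a case of the permanent formula in [8]. Testing a candidate group against the ways it could split among true groups appears in [15].

The notation is as follows. The set of partitions of $[n]$ into $k$ clusters is $\mathbb P$, the true partition is $C$, and the ensemble is $C_1,\dots,C_N$. We put $m=n/k$. Limits are taken as $n\to\infty$, the constants $\kappa,\varepsilon,\theta_0\in(0,1)$ are fixed, and "w.h.p." means with probability tending to one. Norms are Euclidean.

## 2 Consensus by voting

Section 2.1 defines the model and section 2.2 finds the supervised threshold. Section 2.3 shows that unknown relabelings cost nothing when the members are strong enough.

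### 2.1 Model of the ensemble

Let $x:[n]\to[k]$ be a labeling of $C$, with clusters $A_a=x^{-1}(a)$. For $1/k<p<1$ put
$$q=\frac{1-p}{k-1},\qquad \theta=p-q,\qquad \lambda=n\theta^2,\qquad W(y|b)=\frac{1-\theta}{k}+\theta\,\mathbf 1\{y=b\}.$$
Independently for each $t\le N$, draw a uniform permutation $\sigma_t$ of $[k]$, and then independent labels $Y_i^t\sim W(\cdot|\sigma_t(x_i))$. These labels define $C_t$.

Call $x$ *balanced* if all cluster sizes lie between $m_-=\lceil m-m^{2/3}\rceil$ and $m_+=\lfloor m+m^{2/3}\rfloor$. For $k\le n^{1-\kappa}$, independent uniform labels are balanced w.h.p. They therefore generate a uniform element of $\mathbb P$, up to $o(1)$ in total variation.

We use the negative association of multinomial counts [11]: for nonnegative nonincreasing functions of distinct counts, the mean of the product is at most the product of the means.

### 2.2 Voting with known permutations

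Define
$$\mu_\rho=(pq^\rho)^{1/(1+\rho)},\qquad F(\rho)=p+\rho q-(1+\rho)\mu_\rho,\qquad \psi(\rho)=-\log(1-F(\rho)),$$
$$N_v=\inf_{0<\rho\le1}\frac{\log n+\rho\log k}{\psi(\rho)},\qquad I=\psi(1)=-\log\big(1-(\sqrt p-\sqrt q)^2\big).$$
With $H_a(\mu)=\mu\log(\mu/a)-\mu+a$, we have $F(\rho)=\min_\mu\{H_p(\mu)+\rho H_q(\mu)\}$, attained at $\mu_\rho$. Thus $F$ is increasing and concave, and $\log n\le N_vI\le\log(nk)$. If $k\to\infty$ and $k\theta\to0$, then $F(\rho)\sim k\theta^2\rho/(2+2\rho)$ uniformly, which gives
$$N_v\sim\frac{4\log(nk)}{k\theta^2}.\tag{1}$$

**Proposition 2.1.** *Let $k\to\infty$, $k\le n^{1-\kappa}$, $\theta\le\theta_0$, and let $C$ be uniform on $\mathbb P$. Suppose the permutations are known and undone. If $N\ge(1+\varepsilon)N_v$, then w.h.p. the correct label has strictly the most votes at every object. If $N\le(1-\varepsilon)N_v$, every rule finds $C$ with probability $o(1)$.*

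*Proof.* Let $Z_b$ count the votes for $b$ at an object with label 1. Given $Z_1$, bound the probability that some $Z_b\ge Z_1$, $b\ne1$, by the $\rho$-th power of the union and Chernoff bounds. With $e^z=\mu_\rho/q$, averaging gives at most
$$k^\rho\big(pe^{-z\rho}+1-p+\rho q(e^z-1)\big)^N=k^\rho e^{-N\psi(\rho)}.$$
For $N\ge(1+\varepsilon)N_v$ and a suitable $\rho$, this is $o(1/n)$.

For the converse we may take $N=\lfloor(1-\varepsilon)N_v\rfloor$. We claim that $\pi=\Pr(\max_{b>1}Z_b>Z_1)$ satisfies $n\pi\to\infty$. Along a subsequence, one of two cases holds.

If $k\theta\to\infty$, then $\psi(\rho)\sim-\log(1-p)$ for each fixed $\rho>0$. Hence $\pi\ge(1-p)^N\ge n^{-1+\varepsilon-o(1)}$.

If $k\theta=O(1)$, let $\rho$ maximize $NF(\rho)-\rho\log k$ on $[0,1]$, and put $\mu=\mu_\rho$. Since $F'(\rho)=H_q(\mu)$,
$$NH_p(\mu)+(NH_q(\mu)-\log k)_+=NF(\rho)-\rho\log k\le(1-\varepsilon)\log n.$$
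Here $p\asymp q\to0$ and $Nq\to\infty$, and both $NH_p(\mu)$ and $NH_q(\mu)$ are $O(\log n)$. Stirling's formula gives $\Pr(Z_1<N\mu)\ge e^{-NH_p(\mu)-o(\log n)}$. Given such a value of $Z_1$, each other count is binomial with mean at least $Nq$. It reaches $N\mu$ with probability at least $\pi_1=e^{-NH_q(\mu)-o(\log n)}$. By negative association, some count does so with probability at least $\frac12\min\{1,(k-1)\pi_1\}$. This proves the claim.

For independent uniform labels, plurality is the Bayes rule. So $x$ can be found with probability at most $(1-\pi)^n\to0$. A rule that finds $C$ also finds $x$ by pooling the votes in each cluster, except with probability $k^2e^{-mNI/2}+o(1)=o(1)$. ∎

### 2.3 Voting with unknown permutations

Let $d_H(P,Q)$ be the least number of disagreements between $P$ and a relabeling of $Q$.

**Theorem 2.2.** *Let $2\le k\le n^{1-\kappa}$, with $n$ large in terms of $\kappa$, and let every true cluster have at least $m/2$ objects. Suppose $NI\ge\log n$ and $mI\ge(64/\kappa)\log(nN)$. With probability at least $1-1/n$, the minimizers of $\sum_td_H(P,C_t)$ over partitions with at most $k$ clusters are exactly the outcomes of supervised plurality voting.*

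*Proof.* We may assume that each $\sigma_t$ is the identity. A choice of $N$ relabelings gives a set $\Omega$ of $k$ words in $[k]^N$, any two of which differ in every coordinate. Its best agreement with the data is $S(\Omega)=\sum_i\max_{\omega\in\Omega}\langle Y_i,\omega\rangle$, where the bracket counts equal coordinates. It suffices to show that the set $\Omega_0$ of constant words $c_1,\dots,c_k$ uniquely maximizes $S$.

Put $\rho=\kappa/4$. For $\Omega\ne\Omega_0$, let $K=\{a:c_a\notin\Omega\}$ and $r=|K|$. For $a\in K$, let $h_a$ be the smaller of $\rho N$ and the Hamming distance from $c_a$ to $\Omega$. The indices with $h_a<\rho N$ have distinct nearest words, each with at most $(Nk)^{h_a}$ choices. Every other new word has at most $k^N$ choices. So at most $\prod_{a\in K}(Nk)^{h_a/\rho}$ sets share the same $K$ and $(h_a)$.

Let $e^z=\sqrt{p/q}$. If $x_i=a$, then
$$\mathbb E\,e^{z(\langle Y_i,\omega\rangle-\langle Y_i,c_a\rangle)}=e^{-I(N-\langle c_a,\omega\rangle)}.$$
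The quantity $\mathbb E e^{z(S(\Omega)-S(\Omega_0))}$ is a product over objects. For $a\notin K$, the new words never agree with $c_a$, so the factor is at most $1+re^{-NI}\le e^{r/n}$.

For $a\in K$, the agreements $\langle c_a,\omega\rangle$ sum to $N$, and each is at most $N-h_a$. Put $y=Ih_a$. By convexity the factor is at most
$$e^{-y}\big(1+(k+1)e^{2y-NI}\big)\le e^{-y/2}.$$
Indeed, if $y\ge1$, then $(k+1)e^{2y-NI}\le2n^{-\kappa/2}\le y/2$. If $y<1$, then $h_a\ge1$, and the same term is at most $2e^2/m\le I/2\le y/2$.

Thus $\Pr(S(\Omega)\ge S(\Omega_0))\le e^r\prod_{a\in K}e^{-mIh_a/4}$. Each $h_a$ is at least $\rho$ and takes at most $N$ values. The union bound gives $\sum_{r\ge1}\big(ekN(nN)^{-3}\big)^r\le1/n$. ∎

## 3 The threshold of the mean partition

We now treat members of any strength, including those too weak to be aligned.

### 3.1 Definitions and main result

For partitions $P,Q$ with arbitrary labelings, let
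$$d_L(P,Q)=-\log\Big(\frac1{k!}\sum_\sigma\prod_iW(Q_i|\sigma(P_i))\Big),\qquad \hat C\in\arg\min_{P\in\mathbb P}\sum_{t=1}^Nd_L(P,C_t).$$
This dissimilarity is symmetric, positive and independent of the labelings. It is not a metric, and it depends on $p$. The mean partition $\hat C$ maximizes the likelihood. For uniform $C$ it therefore has the highest success probability of all consensus functions, and that probability is nondecreasing in $N$.

With $Z$ standard normal, define
$$w(t)=\mathbb E\,\frac{e^{\sqrt tZ+t/2}}{k+e^{\sqrt tZ+t/2}},\qquad g(t)=w(t)-w(0),\qquad G(t)=\frac12\int_0^tg(s)\,ds.$$

**Theorem 3.1.** *Let $k\to\infty$, $k\le n^{1/2-\kappa}$, $0<\theta\le\theta_0$, and let $C$ be uniform on $\mathbb P$. Put*
$$N^*=\max\Big\{\frac{N_v}{g(\lambda)},\ \frac{m\log k}{G(\lambda)}\Big\}.$$

*(a) If $N\ge(1+\varepsilon)N^*$, then $\Pr(\hat C=C)\to1$.*

*(b) If $N\le(1-\varepsilon)N^*$, every consensus function returns $C$ with probability $o(1)$.*

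Equation (1) and Lemma 3.2 make the threshold concrete. For bounded $\lambda$,
$$N^*\sim\max\Big\{\frac{4n\log(nk)}{\lambda(e^\lambda-1)},\ \frac{2n\log k}{e^\lambda-1-\lambda}\Big\}.$$
Now let $k=n^{\alpha+o(1)}$ with $0<\alpha<1/2$. If $\lambda\to\infty$ and $\lambda\le2\log k$, then $G(\lambda)=o(\lambda g(\lambda))$, so the second term exceeds the first by an unbounded factor. If $\lambda\sim c\log k$ with $c>2$, then
$$N^*\sim\frac nk\max\Big\{\frac{4(1+\alpha)}{\alpha c},\ \frac2{c-2}\Big\}.$$
In this range $N^*\sim N_v$ exactly when $c\ge4(1+\alpha)/(2+\alpha)$.

### 3.2 Analysis of a single member

Until section 3.5, assume $\lambda\le L\log k$ for a constant $L\ge2$. Then $k\theta\le n^{-\kappa/2}$ for large $n$. Note that $k\theta^2=\lambda/m$, and abbreviate $g=g(\lambda)$, $G=G(\lambda)$. Passing to a subsequence, we are in one of three cases:

- (I) $\lambda=O(1)$;
- (II) $\lambda\to\infty$ and $\lambda\le(2+o(1))\log k$;
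- (III) $\lambda\sim c\log k$ with $c>2$.

**Lemma 3.2.**

*(a) The function $g(t)$ increases, and $\sup_tg'(t)\to0$. We have $g(t)\sim(e^t-1)/k$ for bounded $t$, and $g(t)\sim w(t)\gg1/k$ for $t\to\infty$.*

*(b) We have $\min(1,\lambda)g=O(G)$ and $\lambda^2e^{\lambda/(2L)}/k=O(G)$. If $|t-\lambda|=o(\min(1,\lambda))$, then $g(t)\sim g$ and $G(t)\sim G$.*

*(c) For fixed $u\in(0,1)$, $\limsup G(u\lambda)/G<u$. In case II the limit is zero. In case III, $g(u\lambda)\to\mathbf 1\{cu>2\}$ for $cu\ne2$.*

*Proof.* Put $X=e^{\sqrt tZ+t/2}$, $f=X/(k+X)$ and $\nu(t)=\mathbb Ef(1-f)$. Gaussian integration by parts, and the bound on the density of $\log X$, give
$$0<w'=\mathbb Ef(1-f)^2\le\nu\le\min\{w,(2\pi t)^{-1/2}\}.$$
Also $\frac14\min\{1,e^{t/2}/k\}\le w\le e^t/k$, and $kw'(t)\to e^t$ uniformly on bounded sets. These facts give (a). Part (b) follows from (a) in case I. In the other cases it follows from $w'\le w$, $G\ge g(\lambda-1)/2$ and $w(\lambda)\ge e^{\lambda/L}/(4k)$.

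In case I, $G(u\lambda)/G\le u^2+o(1)$. In case III, the limit of $g(u\lambda)$ is immediate from the definition, and $G(u\lambda)/G\to(cu-2)_+/(c-2)<u$.

In case II, fix $u<u'<1$. For $t\in[u\lambda,u'\lambda]$, the Gaussian $\log(X/k)$ has variance $t$ and mean at most $-c't$, for a constant $c'>0$. Its density satisfies $\phi(y)\le\phi(0)e^{-c'y}$ for $y\ge0$, and $\phi\ge\phi(0)$ on $[-1,0]$. Hence $w=O(\mathbb E[f;X<k])=O(w')$ on this interval. So $w(u\lambda)=o(w(u'\lambda))$, which gives $G(u\lambda)=o(G)$. ∎

Let $U$ be the uniform distribution on $[k]$. For vectors $v,v'$ with zero sum and bounded entries, Taylor expansion gives
$$\mathrm{KL}(U+\theta v\,\|\,U+\theta v')=(1+O(k\theta))\,\tfrac12k\theta^2\|v-v'\|^2.\tag{2}$$
Under any law of this form, the logarithm of the ratio of these two laws has second moment $O(k\theta^2\|v-v'\|^2)$.

Consider one member $Y$, with permutation $\sigma$. For a set $S$ of objects put
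$$X_S(b)=\prod_{i\in S}kW(Y_i|b),\qquad \ell_S=\frac1k\sum_bX_S(b),\qquad \xi_S=\frac{X_S}{k\ell_S},\qquad v_S=\xi_S-U.$$
Write $\mathbb E_0$ for expectation under independent uniform labels.

Suppose $S\subseteq A_a$ and $|S|=s$. Then $\ell_S$ is the density of $Y_S$ relative to uniform labels, and $\xi_S$ is the posterior law of $\sigma(a)$. A further object of $A_a$ has conditional law $U+\theta v_S$. The quantity $\tau_s=\mathbb E\|v_S\|^2=\mathbb Ev_S(\sigma(a))$ is nondecreasing in $s$. With $\tau'_s=k\tau_s/(k-1)$, symmetry gives
$$\mathbb E[v_S(b)\mid\sigma]=\tau_s'\big(\mathbf 1\{b=\sigma(a)\}-1/k\big).\tag{3}$$

**Lemma 3.3.** *Let $\lambda_s=sk\theta^2$. Uniformly for $k\le s\le2m$, $\tau_s\sim g(\lambda_s)$. Uniformly for $s\le m_+$,*
$$\tfrac12k\theta^2\sum_{j<s}\tau_j=G(\lambda_s)+o(G).\tag{4}$$

*Proof.* Write $X_b=X_S(b)=(1-\theta)^s(p/q)^{n_b}$, where $n_b$ counts the label $b$ in $Y_S$, and write $\ell=\ell_S$.

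*Bounded $\lambda_s$.* We have $k\tau_s=\mathbb E_0[(X_1-\ell)^2/\ell]$ and
$$\mathbb E_0(X_1-\ell)^2=(1-1/k)\big[(1+(k-1)\theta^2)^s-(1-\theta^2)^s\big]\sim e^{\lambda_s}-1.$$
Also $\mathbb E_0(\ell-1)^2\le e^{\lambda_s}/k$, and the arithmetic-geometric mean inequality gives $\ell\ge e^{-\lambda_s}$.

The variable $\log X_1$ has mean and variance $O(\lambda_s)$. Its independent summands are $O(k\theta)=O(\sqrt{\lambda_s})$, because $s\ge k$. Bernstein's inequality gives $\mathbb E_0(X_1-1)^4=O(\lambda_s^2)$, and hence $\mathbb E_0(X_1-\ell)^4=O(\lambda_s^2)$. By Cauchy–Schwarz, removing the factor $1/\ell$ changes $k\tau_s$ by $O(\lambda_s/\sqrt k)$.

*Diverging $\lambda_s$.* Condition on $\sigma(a)=1$, and evaluate $w,\nu$ at $\lambda_s$. We must show that $\mathbb E[X_1/(X_1+kR)]\sim w$, where $R=k^{-1}\sum_{b>1}X_b$.

A binomial variable with variance $V\to\infty$ has tails asymptotic to the Gaussian ones up to $o(V^{1/6})$ standard deviations [3, Chapter 1]. Here the counts have variance at least $n^\kappa$. The variables $\log X_1$ and $\log X_2$ have means $\pm\lambda_s/2$ and variance $\lambda_s$, up to relative errors $O(1/k+k\theta)=o(1/\log k)$. Applying the tail estimate up to $\sqrt{6\log k}$ standard deviations gives, for every nondecreasing $\varphi$ with values in $[0,1]$,
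$$\mathbb E\varphi(X_b)=(1+o(1))\,\mathbb E\varphi\big(e^{\sqrt{\lambda_s}Z\pm\lambda_s/2}\big)+O(k^{-3}).\tag{5}$$
The plus sign applies to $b=1$.

For the lower bound, $\mathbb E[R\mid n_1]\le\exp(\theta(s-kn_1)/(k-1))$. This is at most $1+o(1)$ when $n_1\ge s/k-3\sqrt{s\log k/k}$, an event of probability at least $1-k^{-4}$. Jensen's inequality and (5) give the lower bound $(1-o(1))w$.

For the upper bound we may assume $w\to w_0<1$. Fix $0<\eta<(1-w_0)/2$. We have $R\ge\sum_{b>1}f_b$, with $f_b=X_b/(k+X_b)$. By (5) and a Gaussian change of measure,
$$\sum_{b>1}\mathbb Ef_b=1-w+o(1),\qquad \sum_{b>1}\mathbb Ef_b^2=O(\nu+k^{-2}).$$
Put $r=1-w-\eta$. Negative association and the bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give
$$\Pr(R<r)\le\exp\big(-\eta^2/O(\nu+k^{-2})\big)=o(w),$$
since $\nu\to0$ and $\nu\le w$. By (5) again, $\mathbb E[X_1/(X_1+kr)]\le(1+o(1))(w+\nu(w+\eta)/r)$. This is at most $(1+O(\eta)+o(1))w$. Now let $\eta\to0$.

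Finally, (4) is a Riemann sum with error $O(k\theta^2g)=o(G)$. By monotonicity, the terms with $j<k=o(m)$ are negligible. ∎

The permutation makes different clusters dependent. The next lemma shows that this dependence supplies little information.

**Lemma 3.4.** *Let $x$ be balanced. Then $\mathrm{KL}(\mathrm{Law}(Y)\|U^n)\le(1+o(1))kG$. If $U+\tilde v$ is the posterior law of $\sigma(a)$ given any fixed set of entries of $Y$, then $\mathbb E\|\tilde v\|^2\le(1+o(1))g$.*

*Proof.* Let $P$ be the law of a member when all $k$ clusters have size $s$. Let $\Pi$ be the product of its cluster marginals, and let $K_s$ be the divergence of $P$ from uniform labels. Then $K_s=kJ_s+\mathrm{KL}(P\|\Pi)$, where $J_s=\mathbb E\log\ell_S$. By (2), $J_{s+1}-J_s=(1+o(1))k\theta^2\tau_s/2$.

We have $dP/d\Pi=\mathbb E_\sigma\prod_ak\xi_{A_a}(\sigma(a))\le k^k/k!\le e^k$. Write $\tau'=\tau'_s$. By (3),
$$\mathbb E_\Pi\Big(\frac{dP}{d\Pi}\Big)^2=\mathbb E_\sigma\prod_a\big(1-\tau'+k\tau'\mathbf 1\{\sigma(a)=a\}\big)=\sum_{j=0}^k\frac{(k\tau')^j(1-\tau')^{k-j}}{j!}\le e^{k\tau'^2/(1-\tau')}.$$
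Use this bound for $\tau'\le1/2$, and the density bound otherwise. We obtain
$$0\le K_s-kJ_s\le4k\tau_s'^2.\tag{6}$$

Put $\gamma=g/\sqrt{\sup_tg'(t)}$. By Lemma 3.2, $g\ll\gamma\ll\lambda$ and $g(\lambda\pm\gamma)\sim g$. Thus $G\ge\gamma g(\lambda-\gamma)/2\gg g^2$. With $s=m_+$, equations (4) and (6) give $K_s\sim kG$.

Let $\tilde\tau$ be the value of $\mathbb E\|\tilde v\|^2$ when all $ks$ entries are observed. Add $h=\lceil\gamma/(k\theta^2)\rceil$ objects to each cluster, one at a time. By the chain rule and (2), each addition raises the divergence by at least $(1-o(1))k\theta^2\tilde\tau/2$. Comparing with (6) gives
$$\tilde\tau\le(1+o(1))\tau_{s+h}+O(\tau_{s+h}^2/\gamma)=(1+o(1))g.$$
Deleting objects increases neither quantity, so both bounds hold for balanced $x$. ∎

We next compare two nearby partitions.

**Lemma 3.5.** *Let $x,x'$ differ at $d$ objects. Suppose their clusters satisfy $|A_a|=(1+O(\log^{-2}k))m$ and $|A_a\triangle A'_a|\le\Delta=6m/\log^2k$. For an ensemble generated from $x$, the probability that $x'$ is at least as likely as $x$ is at most $\exp(-(\frac14-o(1))dNk\theta^2g)$, uniformly in the pair.*

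*Proof.* For one member, put $v_a=v_{A_a\cap A_a'}$ and $D_i=v_{x_i}-v_{x'_i}$, and let $T=\frac{k\theta}2\sum_iD_i(Y_i)$. By Cauchy–Schwarz,
$$\sum_y\sqrt{P_x(y)P_{x'}(y)}\le\big(\mathbb E_xe^{-T}\,\mathbb E_{x'}e^{T}\big)^{1/2}.$$
The required probability is at most the $N$-th power of the left side. By symmetry it suffices to bound $\mathbb E_xe^{-T}$.

Condition on $\sigma$. Integrating out the $d$ disputed entries leaves at most $\prod_ie^{k\theta^2Q_i}$, where
$$Q_i=-\tfrac12D_i(\sigma(x_i))+\tfrac18(1+O(k\theta))\|D_i\|^2.$$
By (3) and Lemma 3.3, $\mathbb EQ_i=-(\frac14+o(1))g$. Also $Q_i$ is bounded and $\mathbb EQ_i^2=O(g)$.

The vectors $v_a$ are independent, and each occurs in at most $\Delta$ factors. In this situation Finner's inequality [5] states that $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^\Delta)^{1/\Delta}$ for nonnegative factors $f_i$. Since $\Delta k\theta^2\to0$, each factor on the right is $\exp(-(\frac14+o(1))k\theta^2g)$. ∎

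The last lemma concerns a set that mixes several true clusters.

**Lemma 3.6.** *Let $B=S_1\cup\dots\cup S_r\cup T$, where $r\ge0$ and the $S_j$ lie in distinct true clusters. Suppose $T$ avoids those clusters and has at most $\delta m$ objects in every other one, where $\delta\le1/(2L)$. Then, for a constant $K$ independent of $\delta$,*
$$\log\mathbb E\frac{\ell_B}{\prod_j\ell_{S_j}}\le K\delta G\,\frac{|T|}m.$$

*Proof.* Let $S_j\subseteq A_{a_j}$, $\beta_j=\tau'_{|S_j|}$ and $n_a=|T\cap A_a|$. The density of $Y_B$ relative to uniform labels, divided by $\prod_j\ell_{S_j}$, is
$$\mathbb E_\sigma\prod_jk\xi_{S_j}(\sigma(a_j))\prod_{i\in T}kW(Y_i|\sigma(x_i)).$$
The required expectation is the mean of this expression when all of $B$ is generated from one uniform label. By (3), it equals $k^{-1}\sum_a\Phi(a)\Psi(a)$, where
$$\Phi(a)=\prod_j\big(1-\beta_j+k\beta_j\mathbf 1\{a=a_j\}\big),\qquad \Psi(a)=(1+(k-1)\theta^2)^{n_a}(1-\theta^2)^{|T|-n_a}.$$
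The average of $\Phi$ is $\prod_j(1-\beta_j)+\sum_j\beta_j\prod_{l\ne j}(1-\beta_l)\le1$. Outside $\{a_j\}$ we have $\Phi\le1$, and on $\{a_j\}$ the function $\Psi$ is minimal. So the average of $\Phi\Psi$ is at most that of $\Psi$.

Put $z_a=k\theta^2n_a\le\delta\lambda$. Then
$$\log\frac1k\sum_a\Psi(a)\le\frac1k\sum_a(e^{z_a}-1-z_a)\le\frac{\delta\lambda^2e^{\delta\lambda}}{2k}\cdot\frac{|T|}m.$$
Lemma 3.2(b) completes the proof. ∎

### 3.3 Analysis of small ensembles

We prove Theorem 3.1(b) for $\lambda\le L\log k$, treating the two terms of $N^*$ in turn. All estimates are uniform over balanced $x$.

**Too many partitions.** Let $N\le(1-\varepsilon)m\log k/G$. For one member, $z=\log(k^nP_x(Y))$ satisfies $z\le nk\theta$ and $\mathbb Ee^{-z}=1$. The inequality $z^2\le(2+z_+)(z+e^{-z}-1)$ gives $\mathbb Ez^2\le(2+nk\theta)\mathbb Ez$.

By Lemma 3.4, the sum of $z$ over the ensemble has mean at most $(1-\varepsilon+o(1))n\log k$ and variance $o(n^2\log^2k)$. So w.h.p. the likelihood of the truth is at most $k^{(1-\varepsilon/2)n}k^{-nN}$. Summing over the $k^{nN}$ possible ensembles, any rule succeeds with probability at most
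$$o(1)+k^{(1-\varepsilon/2)n}/|\mathbb P|.$$
This tends to zero, since $|\mathbb P|\sim k^n/k!$.

**One misplaced object.** By monotonicity we may take $N=\lfloor(1-\varepsilon)N_v/g\rfloor$. Then $\mathcal E=Nk\theta^2g\sim4(1-\varepsilon)\log(nk)$. Choose $\beta>1/2$ with $4\beta^2(1-\varepsilon)=1-\varepsilon/2$.

Fix sets $S_a\subset A_a$ of size $\lfloor m(1-\log^{-2}n)\rfloor$, and write $v_a=v_{S_a}$ in each member. Let $T$ consist of the remaining objects, so $|T|\ge n/\log^2n$. By Lemma 3.3 and (3), $\mathbb E\|v_a\|^2\sim g$ and $\mathbb E\|v_a-v_b\|^2\sim2g$ for $a\ne b$.

Let $P$ be the joint law of the permutations and the ensemble. For $i\in T$, $a=x_i$ and $b\ne a$, define $P^{i,b}$ by drawing the entry of $i$, in every member, from
$$M_b=M_0+\beta\theta v_b,\qquad\text{where }M_0=W_a-\beta\theta v_a,\quad W_a=W(\cdot|\sigma(a)).$$
These are probability vectors because $k\theta\to0$. Let $P'$ be the uniform mixture of the laws $P^{i,b}$. We show that $P'$ is close to $P$, and that $\hat C\ne C$ w.h.p. under $P'$.

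We have $dP'/dP=|T|^{-1}\sum_iZ_i$, where
$$Z_i=\frac1{k-1}\sum_{c\ne a}\prod_t\frac{M_c}{W_a}(Y_i^t).$$
Under $P^{i,b}$ the members are independent. By (2) and Chebyshev's inequality, w.h.p.
$$\sum_t\log\frac{M_b}{W_a}(Y_i^t)=(1+o(1))\beta^2\mathcal E,\qquad \sum_t\log\frac{M_0}{W_a}(Y_i^t)=(\tfrac12+o(1))\beta^2\mathcal E.$$
For $c\notin\{a,b\}$, conditional independence given $\sigma$, together with (3), gives
$$\mathbb E\frac{M_c}{M_0}(Y_i)=1+\beta^2\theta^2\,\mathbb E\sum_y\frac{v_b(y)v_c(y)}{M_0(y)}\le1+O(\theta^2g^2).$$
The $N$-th power of this bound is $n^{o(1)}$. By Markov's inequality, w.h.p. under $P^{i,b}$,
$$Z_i\le\frac{(nk)^{1-\varepsilon/3}}{k-1}+(nk)^{1/2}n^{o(1)}\le n^{1-\varepsilon/5}.$$
Equivalently, $\mathbb E_P[Z_i;Z_i>n^{1-\varepsilon/5}]\to0$.

Under $P$, given the permutations and the entries outside $T$, the $Z_i$ are independent with mean one. After truncation, their average has conditional variance at most $n^{1-\varepsilon/5}/|T|\to0$. Thus $P'$ and $P$ are $o(1)$ apart in total variation.

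Now let $U+\tilde v_c$ be the posterior law of $\sigma(c)$, under $x$, given all entries of a member except that of $i$. Lemma 3.4 and the tower property give
$$\mathbb E\|\tilde v_c-v_c\|^2=\mathbb E\|\tilde v_c\|^2-\mathbb E\|v_c\|^2=o(g).$$
Moving $i$ from $a$ to $b$ changes the log-likelihood by
$$\sum_t\log\frac{U+\theta\tilde v_b}{U+\theta\tilde v_a}(Y_i^t).$$
Under $P^{i,b}$, the law of $Y_i^t$ given the other entries is $U+\theta(\tilde v_a+\beta(v_b-v_a))$. By (2), the change has mean
$$(\beta^2-(1-\beta)^2+o(1))\mathcal E=(2\beta-1+o(1))\mathcal E$$
and variance $O(\mathcal E)$. It is therefore positive w.h.p. So $\hat C\ne C$ w.h.p. under $P'$, and hence under $P$. Since $\hat C$ is the Bayes rule, every consensus function fails w.h.p.

### 3.4 Analysis of large ensembles

We prove Theorem 3.1(a) for $\lambda\le L\log k$. It suffices to construct some rule that succeeds w.h.p. for every balanced $x$. We have
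$$NG\ge(1+\varepsilon)m\log k,\qquad Nk\theta^2g\ge(4+4\varepsilon-o(1))\log(nk).\tag{7}$$

Put $\Lambda(S)=\sum_t\log\ell_S(Y^t)$. We choose small constants $\eta,\delta,\zeta>0$, in that order. Call a set $B$ of $m_-$ objects *admissible* if
$$|\Lambda(S)-NG(\lambda_{|S|})|\le\zeta NG\quad\text{for all }S\subseteq B,\tag{8}$$
$$\Lambda(B)-\Lambda(B\setminus T)\ge\Big(1-\frac\varepsilon4\Big)NG\frac{|T|}m\quad\text{for all }T\subseteq B\text{ with }\frac m{\log^2k}\le|T|\le\eta m.\tag{9}$$

**Step 1: w.h.p. each true cluster contains an admissible set.** Fix a set $B$ of size $m_-$ in each cluster. For $S'\subseteq S\subseteq B$, start from the entries of $S'$, and reveal those of $S\setminus S'$ one at a time in a fixed order. Let $V^t$ be the sum of $k\theta^2\|v\|^2$ over the steps in member $t$, where $v$ is computed from the entries already revealed. Put $V=\sum_tV^t$.

A step multiplies $e^\Lambda$ by $R=1+k\theta v(Y)$. For fixed $z\in(0,1)$,
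$$\mathbb E[R^{\pm z}\mid\text{past}]=1\pm\tfrac12z(1\pm z)(1+O(k\theta))k\theta^2\|v\|^2.$$
The resulting exponential supermartingales give
$$\Pr\big(|\Lambda(S)-\Lambda(S')-V/2|>zV+y\big)\le2e^{-zy}.\tag{10}$$

For (8), take $S'=\emptyset$. Then $0\le V^t\le\lambda$, and $\mathbb EV^t=2G(\lambda_{|S|})+o(G)$ by (4). Moreover $\operatorname{Var}V^t=o(G\log k)$ in each case:

- In case I, $\mathbb E(V^t)^2\le\lambda\mathbb EV^t=O(G)$.
- In case II, fix $u<1$. The first $\lceil um\rceil$ steps have total mean $o(G)$, and the rest sum to at most $(1-u)\lambda$. So $\mathbb E(V^t)^2\le(4(1-u)+o(1))\lambda G$. Let $u\to1$.
- In case III, the standard deviation is at most $k\theta^2\sum_{j<m}\sqrt{\tau_j(1-\tau_j)}=o(\lambda)$, and $G\asymp\lambda$.

Hence, for every fixed $M$,
$$\log\mathbb Ee^{\pm M(V^t-\mathbb EV^t)/\log k}=o(G/\log k).$$
By (7), $\Pr(|V-\mathbb EV|>\zeta NG/2)\le2e^{-M\zeta m/4}$ for large $n$. Take $M$ large, and apply (10) with $z=\zeta/8$ and $y=zNG$. A union bound over at most $k2^m$ sets proves (8).

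For (9), take $S=B$, $S'=B\setminus T$, $d=|T|$ and $z=\varepsilon/20$. Now $0\le V^t\le\lambda d/m$. Since $\tau_j$ is nondecreasing, $\mathbb EV^t\ge(2-o(1))Gd/m$. Chernoff's bound gives
$$\Pr(V<(1-z)\mathbb EV)\le e^{-z^2m/(2L)}.$$
For small $\eta$ there are at most $e^{z^2m/(4L)}$ sets $T$.

Next apply (10) with $y=zNGd/m$. Its failure probability is at most $2k^{-z^2d}$, while there are at most $(e\log^2k)^d$ sets of size $d$. Both union bounds are $o(1/k)$. Outside these events, the left side of (9) is at least $(1-5z)NGd/m$, as required.

**Step 2: w.h.p. each admissible set lies mostly in one true cluster.** For any $B$ of size $m_-$, let $S_1,\dots,S_r$ be those of its intersections with true clusters that have more than $\delta m$ objects. Then $r\le1/\delta$. Let $T$ be the rest of $B$, and $d=|T|$.

There are $e^{O(m)}$ choices for $\bigcup_jS_j$, and at most $\binom nd\le k^de^m$ choices for $T$. Lemma 3.6, Markov's inequality and a union bound show that w.h.p., for all $B$,
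$$\Lambda(B)-\sum_j\Lambda(S_j)\le d\log k+O(m)+K\delta NG.$$

Suppose $B$ is admissible and every $u_j=|S_j|/m$ is at most $1-\eta$. The function $G(t)$ is convex and vanishes at zero. So Lemma 3.2(c) gives $G(u_j\lambda)\le(1-c_\eta)u_jG$ for a constant $c_\eta>0$. Divide the last display by $NG$, and use (7) and (8):
$$1\le(1-c_\eta)\sum_ju_j+\frac{d/m}{1+\varepsilon}+K\delta+(1+1/\delta)\zeta+o(1).$$
Since $\sum_ju_j+d/m\le1$, this is false when $\delta$, and then $\zeta$, are small enough. Thus $|B\setminus A|\le\eta m$ for some true cluster $A$.

**Step 3: the remainder is small.** Let $m/\log^2k\le d\le\eta m$. If $|B|=m_-$ and $|B\setminus A|=d$, then $|A\setminus B|\le2d$. The number of such sets is at most
$$k\,(em/d)^{2d}(en/d)^d=k^{(1+o(1))d}.$$
Apply Lemma 3.6 with $r=1$ and with $\eta$ in place of $\delta$. W.h.p., all these sets satisfy
$$\Lambda(B)-\Lambda(B\cap A)\le(1+o(1))d\log k+K\eta NG\frac dm\le\Big(\frac1{1+\varepsilon}+K\eta+o(1)\Big)NG\frac dm.$$
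This contradicts (9) when $K\eta<\varepsilon/4$. So every admissible set has symmetric difference at most $3m/\log^2k$ from a true cluster.

**Step 4: exact recovery.** Choose $k$ disjoint admissible sets $B_1,\dots,B_k$. They exist by Step 1, and they are close to distinct true clusters by Step 3. Maximize the likelihood over labelings whose $a$-th cluster has symmetric difference at most $3m/\log^2k$ from $B_a$ for every $a$.

After renaming labels, $x$ is one of these candidates, and every other candidate satisfies the hypothesis of Lemma 3.5. Take a union bound over all labelings satisfying that hypothesis. By (7), the probability that any of them, other than $x$, is at least as likely as $x$ is at most
$$\sum_{d\ge1}(nk)^d\,(nk)^{-(1+\varepsilon/2)d}\to0.$$

### 3.5 The remaining noise levels

By the subsequence principle, it remains to treat $\lambda/\log k\to\infty$. Then $g\to1$ and $G\sim\lambda/2$, so the second term of $N^*$ is asymptotic to $2\log k/(k\theta^2)$.

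Also $I\le k\theta^2$ for large $n$. Indeed, $I\le(1+o(1))\theta^2/(4q)$ if $\theta\to0$, and $I=O(1)$ in general. Hence $N_v\ge\log n/(k\theta^2)$ and $N^*\sim N_v$. Proposition 2.1 now gives part (b).

For part (a), it suffices to use $N=\lceil(1+\varepsilon/2)N_v\rceil$ members. If $mI\ge(128/\kappa)\log n$, then $N\le n$. Theorem 2.2 and Proposition 2.1 then show that the mean partition under $d_H$ succeeds w.h.p.

Otherwise, the bounds $I\ge\frac18\min(\theta,k\theta^2)$ and $m/k\ge n^{2\kappa}$ force $\lambda=O(\log n)$. In particular (1) holds. Keep the first $n'=\lceil8\log k/\theta^2\rceil$ objects. Then $n'\ge n/O(\log n)$, so $k\le n'^{(1-\kappa)/2}$, and their labeling is balanced w.h.p. For these objects the threshold is asymptotic to
$$\frac1{k\theta^2}\max\{4\log(n'k),\ \tfrac83\log k\}\le(1+o(1))N_v.$$
Section 3.4 therefore recovers their partition.

Assign each remaining object to one of these clusters by maximum likelihood, using its entries and those of the first $n'$ objects. By Lemma 3.5 with $d=1$, the total error probability of this last step is at most $nk\exp(-(\frac14-o(1))Nk\theta^2)\to0$.

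In both cases some rule succeeds w.h.p., and so does the Bayes rule $\hat C$. This completes the proof of Theorem 3.1. ∎

## 4 Conclusion

We have located the ensemble size at which exact recovery becomes possible in the noise-and-permutation model. The result holds for a uniformly random true partition, $k\to\infty$, $k\le n^{1/2-\kappa}$, and any known accuracy above chance and bounded away from one. The mean partition under the likelihood dissimilarity attains the threshold, and no consensus function improves on it. For sufficiently strong members, section 2 extends the threshold to $k\le n^{1-\kappa}$ and attains it with the Hamming distance, without knowledge of the accuracy. Weak members with more than $\sqrt n$ clusters, strongly unequal cluster sizes, and efficient computation are not settled here.

## References

[1] E. Abbe, A. S. Bandeira, and G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Information Theory*, 62, 2016.

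[2] J. Banks, C. Moore, N. Verzelen, R. Vershynin, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. arXiv:1607.05222, 2016.

[3] B. Bollobás. *Random Graphs*, 2nd edition. Cambridge University Press, 2001.

[4] J. Chen and Y. Yang. Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677, 2026.

[5] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.

[6] R. G. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Trans. Information Theory*, 11, 1965.

[7] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Information Theory*, 51, 2005.

[8] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

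[9] B. J. Jain. Asymptotic behavior of mean partitions in consensus clustering. arXiv:1512.06061, 2015.

[10] B. J. Jain. Condorcet's jury theorem for consensus clustering and its implications for diversity. arXiv:1604.07711, 2016.

[11] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11, 1983.

[12] M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Annals of Statistics*, 50, 2022.

[13] E. Romanov, T. Bendory, and O. Ordentlich. On the role of channel capacity in learning Gaussian mixture models. In *Proc. COLT*, 2022.

[14] A. P. Topchy, M. H. C. Law, A. K. Jain, and A. L. Fred. Analysis of consensus partition in cluster ensemble. In *Proc. ICDM*, 2004.

[15] R. Wang and J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.

[16] Z. Zhou, G. Dudeja, and A. A. Amini. Statistical guarantees for consensus clustering. In *Proc. ICLR*, 2023.
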